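# Approximate Inverse Optimization in Õ(√p) Passes over the Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse alignment learns the $p$ parameters of a scoring function from $k$ example alignments, by repeatedly realigning the examples under trial parameters. We ask how many times each example must be solved, for any optimization problem whose cost is linear in bounded parameters. The known methods whose dependence on the error tolerance $\epsilon$ is at most logarithmic solve each example at least of order $p$ times in the worst case.

We give a randomized algorithm that makes $\tilde O(\sqrt p\,\log(1/\epsilon))$ passes over the examples, plus a number of solver calls that is polynomial in $p$ and $\log(1/\epsilon)$ and independent of $k$. It finds parameters under which every example is within an additive $\epsilon$ of optimal, or reports that no parameters make them all optimal. We also prove that when $\epsilon\le p^{-4}$ and $\log k$ is at most a small multiple of $p$, every randomized algorithm that uses the solver as a black box needs $\tilde\Omega(k\min\{p,\sqrt p\log(1/\epsilon)\})$ calls. In this range the complexity is therefore settled, up to factors polylogarithmic in $kp$, once $k$ exceeds a fixed polynomial in $p$ and $\log(1/\epsilon)$. Both bounds hold for systems of $k$ Lipschitz convex inequalities with first-order oracles.

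**Keywords:** Inverse optimization, parametric sequence alignment, oracle complexity, cutting plane algorithms, Steiner point, lower bounds.

## 1 Introduction

An aligner needs substitution scores and gap penalties, and a principled way to get them is to learn them from alignments known to be correct. Kececioglu and Kim [12] showed that this takes polynomial time for any optimization problem with a linear cost, bounded parameters and a polynomial-time solver. Their reduction uses the solver to find violated inequalities. Its cost is driven by a product: there are many parameters to learn, so many trial values are needed, and each trial value may have to be checked on every example.

Call one such check of all $k$ examples a *pass*. Minimizing a convex function of $p$ variables to high accuracy takes $\Omega(p\log(1/\epsilon))$ evaluations [17], so a method that only looks at the worst example in each pass needs that many passes. A method may also set a few examples aside and study them closely. This brings the number of passes down to about $p$ [6].

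We show that the right number of passes is about $\sqrt p\,\log(1/\epsilon)$, until this reaches $p$. This is the iteration count of the best interior-point methods for explicit linear programs [14]. Here, however, each example hides exponentially many inequalities, and a call to the solver shows only one of them.

The algorithm grows out of an experimental observation in [12]. There the *blend* of two extreme solutions of the linear program generalized to unseen examples better than either extreme. We blend the extreme solutions for many random objectives. The mean blend moves slowly as examples are added, while an example that accepts a few random blends must accept a whole ellipsoid around their mean. Playing these two facts against each other gives the square root.

**Related Work.** Polynomial-time inverse parametric optimization by the ellipsoid method [10] appears in Eppstein [8] and in [12]. Vaidya's method [18] needs $O(p\log(p/\epsilon))$ passes. Clarkson's sampling method [6] needs $O(p)$ passes, plus work on a small subset of the examples. To our knowledge this was the best bound with at most logarithmic dependence on $1/\epsilon$.

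For minimizing the maximum of $k$ convex functions, Carmon, Jambulapati, Jin and Sidford [5] and Asi et al. [1] obtained $\tilde O(k\epsilon^{-2/3}+\epsilon^{-2})$ calls, which is optimal in sufficiently high dimension [5]. This exceeds $kp$ once $\epsilon$ is well below $p^{-3/2}$. Dong et al. [7] save calls on sums of functions that each depend on few variables. Liu et al. [15] solve linear programs in $\tilde O(\sqrt p\log(1/\epsilon))$ streaming passes, but each pass reads every inequality. Recent work on inverse optimization bounds online regret [11] and the iterations of exact methods for integer programs [13], which are different questions from ours.

We use several earlier ideas.

- The working set of Section 3 is Clarkson's.
- The mean blend is the Steiner point. The first half of Lemma 4 is the argument of Bubeck, Klartag, Lee, Li and Sellke [4] for chasing nested convex bodies.
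- Our rescaling is a monotone version of the minimal mean-width position of Giannopoulos and Milman [9].
- The lower bound uses a chain of hidden random directions [16] whose links are assigned to random functions, as in [5]. The body that conceals the chain is related in spirit to the wall of [3] and to the lower bounds for diameters in [2].

**Overview.** Section 2 defines the problem and states the two theorems. Section 3 sets up the working set, and Section 4 develops the geometry of blends. Section 5 gives the algorithm and its analysis. Section 6 proves the lower bound, and Section 7 applies the algorithm to global alignment.

## 2 The Inverse Problem and Its Cost

An *example* is an instance of a minimization problem together with a designated solution $\mathcal A_i$. Each solution has a cost that is affine in the parameters $x\in\mathbb R^p$. The *error* of example $i$ is

$$f_i(x) := \mathrm{cost}_x(\mathcal A_i)-\min_{\mathcal B}\mathrm{cost}_x(\mathcal B).$$

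This function is convex, and it is zero exactly when $\mathcal A_i$ is optimal. Solving the instance at $x$ gives an optimal $\mathcal B$, and hence an affine function $\mathrm{cost}(\mathcal A_i)-\mathrm{cost}(\mathcal B)$ that lies below $f_i$ and equals it at $x$.

By scaling, we may assume that the parameters lie in the Euclidean unit ball $\mathbb B$ and that each $f_i$ is 1-Lipschitz. Our algorithm uses nothing more.

**Definition 1 (Approximate Inverse Optimization).** The input is a tolerance $0<\epsilon\le\frac12$ and $k$ convex 1-Lipschitz functions $f_i$ on $\mathbb R^p$, with $p\ge2$. A *call* $(i,x)$ returns an affine function $\ell\le f_i$ with $\ell(x)=f_i(x)$. Let $F:=\max_i f_i$. The output is either a point $x\in\mathbb B$ with $F(x)\le\epsilon$, or a correct report that no $x\in\mathbb B$ has $F(x)\le0$. □

Throughout, $L:=\ln(1/\epsilon)$, and $\tilde O$ and $\tilde\Omega$ hide powers of $\log(kp)$. We assume real arithmetic and access to Gaussian samples.

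**Theorem 1 (Upper Bound).** *There is a randomized algorithm for Approximate Inverse Optimization that never gives a wrong answer, gives an answer with probability at least $9/10$, and makes*

$$O\Big(k\,\min\big\{p,\ \sqrt p\,L\,\log^3p\,\log(kp)\big\}\Big)+\mathrm{poly}(p,L)$$

*calls. Its other work is $k\cdot\mathrm{poly}(p,L,\log k)$ arithmetic operations.* □

Binary search on a constant subtracted from all the $f_i$ then minimizes $F$ over $\mathbb B$ to within $\epsilon$, in an expected $\tilde O(k\sqrt p\,L^2)+\mathrm{poly}(p,L)$ calls.

**Theorem 2 (Lower Bound).** *Let $p\ge1600\ln(kp)$ and $\epsilon\le p^{-4}$. Every randomized algorithm that solves Approximate Inverse Optimization with probability at least $1/2$ makes*

$$\Omega\left(k\,\min\left\{\frac{p}{\log(kp)},\ \sqrt{\frac{p}{\log(kp)}}\;L\right\}\right)$$

*calls in the worst case. This holds even when the $f_i$ are the errors of examples with finitely many solutions, and some $x\in\mathbb B$ makes every example optimal.* □

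For instance, when $k$ and $1/\epsilon$ are sufficiently large fixed powers of $p$, the complexity is $\tilde\Theta(k\sqrt p)$.

## 3 Reduction to a Working Set

Set $\eta:=\epsilon/10$ and $\tau:=\eta^3/3$. The algorithm keeps a growing *working set* $S$ of examples. Let

$$F_S:=\max_{i\in S}f_i,\qquad G_S(x):=F_S(x)+\eta|x|^2 .$$

To make a *pass at* $x\in\mathbb B$, round each coordinate toward zero to a multiple of $\tau/\sqrt p$. This gives a point $x^\circ\in\mathbb B$ within $\tau$ of $x$. Call all $k$ examples at $x^\circ$, and *flag* each $i$ with $f_i(x^\circ)>F_S(x^\circ)$. Flagged examples will join $S$. Starting $S$ with a random sample keeps their number small.

**Lemma 1 (Few Examples Are Flagged).** *Let $0<\theta<1$, and let $R$ consist of $r$ independent uniform examples, for a suitable $r=O(\theta^{-1}p\log(p/\epsilon))$. With probability at least $0.99$, every possible pass with $S\supseteq R$ flags at most $\theta k$ examples.*

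*Proof.* Fix a rounded point and rank the examples by their values there. If $R$ contains one of the top $\lceil\theta k\rceil$, then at most $\theta k$ examples are flagged. It contains none with probability at most $e^{-\theta r}$. There are at most $(3\sqrt p/\tau)^p$ rounded points, so a union bound applies. □

We use two standard facts.

**Ellipsoid method** [17]. Suppose a convex subset of $\mathbb B$ has a separation oracle and contains a ball of radius $a$. An $O(1)$-Lipschitz convex function can be minimized over it to within $\zeta$, at a point of the set, with $O(p^2\log(2/(a\zeta)))$ oracle queries and subgradients. The convex hull of a list of points is handled through its simplex of weights.

**Optimality condition.** Suppose $x^*$ minimizes $F+q$ over a compact convex set $C$, where $q$ is convex and differentiable. Then there are weights $\lambda_i\ge0$ summing to 1, and affine functions $\ell_i\le f_i$, such that $x^*$ minimizes $\sum_i\lambda_i\ell_i+q$ over $C$, and $\ell_i(x^*)=F(x^*)$ whenever $\lambda_i>0$. By Carathéodory's theorem, at most $\dim C+1$ weights need be positive.

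The next lemma is Clarkson's argument, adapted to approximate solutions.

**Lemma 2 (Low-Dimensional Search).** *Let $C$ be $\mathbb B$ or the convex hull of polynomially many given points of $\mathbb B$, and let $d:=\dim C$. With $d+2$ passes and $\mathrm{poly}(p,L)$ evaluations of $F_S$, one can find a point of $\mathbb B$ where $F\le\min_CF+3\eta$.*

*Proof.* Repeat the following $d+2$ times: minimize $G_S$ over $C$ to within $\tau$, make a pass at the resulting point, and add the flagged examples to $S$. Return the best rounded point.

Let $x^*$ minimize $G:=F+\eta|\cdot|^2$ over $C$, so that $F(x^*)\le\min_CF+\eta$. The optimality condition gives a set $I$ of at most $d+1$ examples with

$$G_I(x)\ge G(x^*)+\eta|x-x^*|^2\qquad\text{for all }x\in C.$$

An example is flagged at most once, so some pass flags no member of $I$. At the point $x$ of that pass,

$$G_I(x)\le G_S(x)+2\tau\le G(x^*)+3\tau .$$

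Hence $|x-x^*|\le\eta$, and $F(x^\circ)\le F(x^*)+2\eta$. □

Taking $C=\mathbb B$ solves the problem in $p+2$ passes. To do better, we construct about $\sqrt p\,L$ points whose convex hull contains a solution.

## 4 Blending Extreme Solutions

Let $P\subseteq\mathbb B$ be a compact convex set on which each nonzero linear objective $v$ has a unique maximizer $y_P(v)$. The support function $h_P(v):=\max_{x\in P}v\cdot x$ then has gradient $y_P(v)$.

Let $g$ be a standard Gaussian vector, and let $B$ be an invertible matrix. We draw objectives as $Bg$, and define the *width* and the *center*

$$w(P,B):=\mathbb E\,h_P(Bg),\qquad s(P,B):=\mathbb E\,y_P(Bg).$$

A *blend of level* $j$ is the average of $2^j$ independent copies of $y_P(Bg)$.

We measure vectors by $|x|_B:=|B^{\mathsf T}x|$, and affine functions by the dual seminorm $|z|_B^*:=|B^{-1}\nabla z|$. It is convenient to work with $K:=B^{\mathsf T}P$. For this body,

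$$w=\mathbb E\,h_K(g),\qquad B^{\mathsf T}s=\mathbb E\,\nabla h_K(g)=\mathbb E\,[g\,h_K(g)],\tag{1}$$

where the last step is Gaussian integration by parts. A segment of length $D$ has width $D/\sqrt{2\pi}$, so $K$ has diameter at most $3w$.

For sufficiently large absolute constants $C_1,C_2,C_3$, set

$$W:=C_1L,\qquad J:=\lceil C_2\ln(pW)\rceil,\qquad\gamma:=\frac1{C_3\,pW},\qquad\rho:=\frac1{32\,pJ^{3/2}}.$$

We choose $C_2$ so that $2^{J/2}\ge12\,Wp\sqrt J$, and so that every unit vector $u$ satisfies the Gaussian tail bound

$$3W\;\mathbb E\Big[(1+|g|)\,|u\cdot g|\;\mathbf 1\{|u\cdot g|>\sqrt J\}\Big]\le\frac1{2p^2}.\tag{2}$$

**Balancing the Objectives.** For a unit vector $u$, define the quadratic form

$$b(u):=\mathbb E\big[(u\cdot g)\;u\cdot(\nabla h_K(g)-B^{\mathsf T}s)\big].$$

We say $B$ is *balanced* for $P$ if $b(u)\ge1/p$ for all unit $u$.

A *stretch* replaces $B$ by $B(I+\gamma uu^{\mathsf T})$, for a unit vector $u$ with $b(u)\le2/p$. It increases $BB^{\mathsf T}$ in the semidefinite order. Thus $|\cdot|_B$ can only grow, and $|\cdot|_B^*$ can only shrink. A stretch also amounts to adding independent centered noise to the objective, so by Jensen's inequality it cannot decrease $w$.

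**Lemma 3 (Total Change in Width).** *Start from $P\subseteq\mathbb B$ and $B=I/\sqrt p$. Perform any sequence of stretches and replacements of $P$ by a subset, with $P$ always containing a ball of radius $\eta/2$. Then $w\le W$ and $\|B\|=O(W/\eta)$ throughout, there are $O(pW/\gamma)$ stretches, and the changes in $w$ have total absolute value at most $2W$.*

*Proof.* Consider a stretch made when $w\le W$, and let $g':=(I+\gamma uu^{\mathsf T})g$. The new width is $\mathbb E\,h_K(g')$. By convexity, the increase is at most

$$\mathbb E\big[\nabla h_K(g')\cdot(g'-g)\big]=\frac{\gamma}{1+\gamma}\,\mathbb E\big[(u\cdot g')\;u\cdot(\nabla h_K(g')-B^{\mathsf T}s)\big].$$

The laws of $g$ and $g'$ differ only in the independent coordinate along $u$. The two densities of that coordinate satisfy $\int|a|\,|\varphi(a)-\varphi'(a)|\,da=O(\gamma)$. Since $K$ has diameter at most $3W$, the last expectation is at most $b(u)+O(\gamma W)\le3/p$. So the stretch adds at most $3\gamma/p$ to $w$.

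Initially $w\le1$. After $n$ such stretches, write $\lambda:=n\gamma/p$. Then $w\le1+3\lambda$, and $(\det B)^{1/p}\ge e^{\lambda/2}/\sqrt p$. The ball inside $P$ gives, for an absolute constant $c>0$,

$$1+3\lambda\;\ge\;w\;\ge\;\tfrac\eta2\,\mathbb E|Bg|\;\ge\;c\eta\|B\|_F\;\ge\;c\eta\sqrt p\,(\det B)^{1/p}\;\ge\;c\eta\,e^{\lambda/2}.$$

Hence $\lambda=O(L)$, with a constant that does not depend on $C_1$. For large $C_1$ this gives $1+3\lambda\le W$, so $w\le W$ persists by induction. The bounds on $n$ and $\|B\|$ follow from the same display. Finally, the increases in $w$ total at most $W-1$, and so the decreases total at most $W$. □

**How the Center Moves.** Both kinds of update change the support function in one direction only, and this controls the center.

**Lemma 4 (Movement).** *Let $P'\subseteq P$ and $B'B'^{\mathsf T}\succeq BB^{\mathsf T}$, with $w(P,B)\le W$ and $w(P',B')\le W$. Let*

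$$\delta:=\big(w(P,B)-w(P',B)\big)+\big(w(P',B')-w(P',B)\big).$$

*Then $|s(P',B')-s(P,B)|_B\le\sqrt J\,\delta+p^{-2}$.*

*Proof.* Suppose $0\le\psi(g)\le3W(1+|g|)$. For a unit vector $u$, split $\mathbb E[(u\cdot g)\psi(g)]$ according to whether $|u\cdot g|\le\sqrt J$, and use (2). This gives

$$\big|\mathbb E[g\,\psi(g)]\big|\le\sqrt J\;\mathbb E\psi+\tfrac12p^{-2}.\tag{3}$$

Let $K':=B^{\mathsf T}P'$. First take $\psi:=h_K-h_{K'}$, which lies between 0 and $3W|g|$. By (1), the left side of (3) is $|s(P,B)-s(P',B)|_B$, and $\mathbb E\psi$ is the first term of $\delta$.

Next, $B'g$ has the law of $B(g+\tilde g)$ for an independent centered Gaussian $\tilde g$. Take

$$\psi(g):=\mathbb E_{\tilde g}\,h_{K'}(g+\tilde g)-h_{K'}(g).$$

Jensen's inequality gives $\psi\ge0$. Subadditivity of $h_{K'}$, followed by Jensen's inequality, gives $\psi\le\mathbb E\,h_{K'}(\tilde g)\le w(P',B')\le W$. Integrating by parts in $g$ gives $B^{\mathsf T}s(P',B')=\mathbb E[g\,h_{K'}(g+\tilde g)]$. So the left side of (3) is now $|s(P',B')-s(P',B)|_B$, and $\mathbb E\psi$ is the second term of $\delta$. Adding the two bounds proves the lemma. □

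**How Blends Surround the Center.** A single extreme solution may deviate from the center in a given direction only rarely, as happens for a simplex. Blending turns rare large deviations into frequent small ones.

**Lemma 5 (Exploration).** *Suppose $B$ is balanced for $P$ and $w(P,B)\le W$. Let $z$ be an affine function with $z(s)<\rho|z|_B^*$, where $s=s(P,B)$. Then for some level $0\le j<J$, a blend of level $j$ has $z<0$ with probability at least $1/(4J)$.*

*Proof.* The claim is trivial if $z$ is constant. Otherwise let $u$ be the unit vector along $B^{-1}\nabla z$, and let

$$X:=u\cdot(\nabla h_K(g)-B^{\mathsf T}s).$$

Let $X_j$ be the average of $2^j$ independent copies of $X$. The value of $z$ at a blend of level $j$ is $z(s)+|z|_B^*X_j$. So it suffices to find $j<J$ with $\Pr[X_j<-\rho]\ge1/(4J)$.

We have $\mathbb EX=0$ and $|X|\le3W$. Write $m_j:=\mathbb E|X_j|$. Balance and (2) give

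$$\frac1p\le\mathbb E[(u\cdot g)X]\le\sqrt J\,m_0+\frac1{2p^2},$$

so $m_0\ge1/(2p\sqrt J)$. Also $m_J\le3W2^{-J/2}\le m_0/2$. Since $(1-\frac1{2J})^J\ge\frac12$, there is a first $j<J$ with $m_{j+1}\le(1-\frac1{2J})m_j$, and for this $j$ we have $m_j\ge m_0/2$.

Let $Y,Y'$ be independent copies of $X_j$, and let subscripts $\pm$ denote positive and negative parts. Then

$$\frac{m_j}{J}\le2m_j-2m_{j+1}=\mathbb E\big[|Y|+|Y'|-|Y+Y'|\big]=4\,\mathbb E\min\{Y_+,Y'_-\}.$$

For $v:=m_j/(8J)$ we have $\min\{Y_+,Y'_-\}\le v+Y_+\mathbf 1\{Y'<-v\}$. Since $\mathbb EY_+=m_j/2$, it follows that $\Pr[Y'<-v]\ge1/(4J)$. Finally $v\ge m_0/(16J)\ge\rho$. □

## 5 The Algorithm

Let $T:=1+\lceil4WJ\sqrt p\,\rceil$. If $T\ge p$, or if the procedure below would make more than $p+2$ passes, use Lemma 2 with $C=\mathbb B$. This meets the bound in Theorem 1. So assume $T<p$, which implies $J\le p$ and $J=O(\log p)$.

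The region that the working set allows is

$$P_S:=\{x\in\mathbb B:G_S(x)\le4\eta\}.$$

Start with $S:=R$ from Lemma 1, where $\theta$ is fixed below, and with $B:=I/\sqrt p$. For $t=1,\dots,T$, perform the following *round*.

1. Minimize $G_S$ over $\mathbb B$ to within $\eta$. If the value found exceeds $2\eta$, report that there is no solution, and halt.
2. Estimate the quadratic form $b$ for $(P_S,B)$ to within $1/(2p)$ on all unit vectors. If the least eigenvalue of the estimate is below $3/(2p)$, stretch along its eigenvector and repeat this step.
3. Compute a blend $c_t$ large enough to lie within $\rho/2$ of $s(P_S,B)$ in the norm $|\cdot|_B$.
4. For each level $0\le j<J$, make $\lceil4J\ln(100kT)\rceil$ passes at independent blends of level $j$. After all these passes, add the flagged examples to $S$.

Finally, apply Lemma 2 to the convex hull of $c_1,\dots,c_T$. Output the resulting point if $F\le\epsilon$ there, and otherwise give up. We also give up if the bound on stretches in Lemma 3, or the bound on flagged examples in Lemma 1, is exceeded.

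**Implementing a Round.** A report in Step 1 is correct, because any $x\in\mathbb B$ with $F(x)\le0$ has $G_S(x)\le\eta$. If there is no report, we have a point $x_0$ with $G_S(x_0)\le2\eta$. As $G_S$ is 2-Lipschitz on $\mathbb B$, the set $P_S$ contains the ball of radius $\eta/2$ around $(1-\eta/2)x_0$.

If two points of $P_S$ are at distance $\Delta$, then $P_S$ contains the ball of radius $\eta\Delta^2/8$ around their midpoint. This follows from the strong convexity of $G_S$ and of $|x|^2$. Hence maximizers over $P_S$ are unique, and a point within $\zeta$ of optimal for a unit objective is within $2\sqrt{\zeta/\eta}$ of the maximizer. The ellipsoid method therefore computes $y_{P_S}(v)$ to accuracy $2^{-q}$ with $\mathrm{poly}(p,L,q)$ evaluations of $F_S$.

Below, blends and the $c_t$ denote the exact averages, and the computed ones are within $\tau$ of them. By Lemma 3, $K$ has diameter at most $3W$, and Step 2 makes polynomially many estimates. By Chebyshev's inequality, $\mathrm{poly}(p,L)$ samples for each estimate make all of Steps 2 and 3 accurate with probability at least $0.98$. In that case every stretch has $b(u)\le2/p$, and Step 2 ends with $B$ balanced.

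**Counting Calls.** The number of passes is

$$\Pi=O\big(TJ^2\log(kT)\big)=O\big(\sqrt p\,L\log^3p\,\log(kp)\big).$$

All other calls belong to evaluations of $F_S$. Their number $\Gamma$ is at most $\mathrm{poly}(p,L,\log k)$, independently of $\theta$. Take $\theta:=1/(\Pi\Gamma)$. Then $|S|\le r+\theta k\Pi$ throughout, so these evaluations use at most

$$\Gamma r+k=O(k)+\mathrm{poly}(p,L)$$

calls. The same choice of $\theta$ serves when Lemma 2 is used alone. The arithmetic is polynomial in $p$, $L$ and $\log k$ per call. It remains to show that the algorithm seldom gives up.

**Correctness.** Let $S_t$ be the working set at the start of round $t$, and let $P_t:=P_{S_t}$. Let $B_t$ be the matrix after Step 2, and let $B_0:=I/\sqrt p$. Write $|\cdot|_t$ and $|\cdot|_t^*$ for the corresponding norms. Let $H_i:=\{x:f_i(x)\le5\eta\}$.

Every blend in round $t$ lies in $P_t$, so it has $F_{S_t}\le4\eta$. The point actually tested is within $2\tau\le\eta/2$ of it. Hence a blend outside $H_i$ causes $i$ to be flagged.

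Suppose that for some level a blend falls outside $H_i$ with probability at least $1/(4J)$. Then $i$ escapes being flagged in this round with probability at most $1/(100kT)$. With probability at least $0.99$, no such escape occurs for any $i$ and $t$. Assume this event, the event of Lemma 1, and the accuracy of Steps 2 and 3. Together they have probability more than $9/10$.

Lemma 5 and Step 3 now give the following. If $i\notin S_{t+1}$, and $z$ is an affine function that is nonnegative on $H_i$, then

$$z(c_t)\ge\tfrac\rho2\,|z|_t^*.\tag{4}$$

Lemmas 3 and 4, with Step 3, give numbers $\delta_t\ge0$ such that

$$|c_{t+1}-c_t|_t\le\sqrt J\,\delta_t+\frac1p,\qquad\sum_{t<T}\delta_t\le2W.\tag{5}$$

Here we used $|\cdot|_t\le|\cdot|_{t+1}$ and $p^{-2}+\rho\le1/p$.

**Lemma 6 (The Centers Span a Solution).** *Under these events, if all $T$ rounds are completed, then some convex combination of $c_1,\dots,c_T$ has $F\le6\eta$.*

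*Proof.* Suppose not. Apply the optimality condition to the convex hull, with $q=0$. It gives weights $\lambda_i$ and affine functions $\ell_i\le f_i$ with $\sum_i\lambda_i\ell_i>6\eta$ at every $c_t$. Put $z_i:=\lambda_i(5\eta-\ell_i)$. Then $z_i\ge0$ on $H_i$, and

$$\sum_i|\nabla z_i|\le1,\qquad\sum_iz_i(c_t)\le-\eta\quad\text{for all }t.\tag{6}$$

These functions depend on the whole run. That is harmless, because (4) holds for all affine functions at once.

Define a potential that measures the examples still outside the working set:

$$\Phi_t:=\eta+\frac\rho2\sum_{i\notin S_{t+1}}|z_i|_t^*.$$

It is nonincreasing in $t$ and at least $\eta$. Also $\Phi_0\le\eta+\rho\sqrt p/2\le1$.

Let $Z_t:=\sum_{i\in S_{t+1}\setminus S_t}z_i$ collect the examples added in round $t$. Since the dual norms do not increase,

$$\tfrac\rho2\,|Z_t|_t^*\le\Phi_{t-1}-\Phi_t.\tag{7}$$

For $i\in S_t$ we have $c_t\in P_t\subseteq H_i$, and so $z_i(c_t)\ge0$. Combining this with (4) and (6) gives $Z_t(c_t)\le-\Phi_t$. On the other hand, $c_{t+1}\in P_{t+1}$ gives $Z_t(c_{t+1})\ge0$. Therefore, by (5) and (7), for every $t<T$,

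$$\Phi_t\;\le\;|Z_t|_t^*\,|c_{t+1}-c_t|_t\;\le\;\frac2\rho\,(\Phi_{t-1}-\Phi_t)\Big(\sqrt J\,\delta_t+\frac1p\Big).$$

By (5), at least $(T-1)/2\ge2WJ\sqrt p$ of these rounds have $\delta_t\le1/(J\sqrt p)$. In such a round the last factor is at most $2/\sqrt{Jp}$, so

$$\frac{\Phi_{t-1}}{\Phi_t}\;\ge\;1+\frac{\rho\sqrt{Jp}}4\;=\;1+\frac1{128\,J\sqrt p}.$$

Multiplying over these rounds gives $\ln(1/\eta)\ge W/128$. This is false for large $C_1$. □

The computed centers thus have a convex combination with $F\le7\eta$. Lemma 2 finds a point with $F\le10\eta=\epsilon$ in at most $T+1$ further passes. This proves Theorem 1.

## 6 A Matching Lower Bound

The hard instance is a chain of inequalities, each owned by a random example. A link can be violated only in a region that the previous link reveals. All the examples share one convex body, whose inequalities conceal the later links at every other point.

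**The Instance.** Set

$$\mu:=20\sqrt{\ln(kp)/p},\qquad N:=\Big\lfloor\min\big\{\mu^{-2},\,L/(8\mu)\big\}\Big\rfloor .$$

The hypotheses of Theorem 2 give $\mu\le\frac12$ and $1\le N\le p/2$. We show that $kN/20$ calls do not suffice.

Draw a uniformly random orthonormal sequence $u_1,\dots,u_N$. Independently, draw uniform *owners* $o_1,\dots,o_N\in\{1,\dots,k\}$. For $1\le t\le N+1$, let

$$r_t:=\tfrac\mu2(1-\mu)^{t-1},\qquad a_t:=\sum_{l<t}r_lu_l,$$

$$Q_t:=a_t+\{v:\ v\perp u_1,\dots,u_{t-1},\ \ |v|\le r_t/4\}.$$

Let $M_t$ be the convex hull of $Q_1,\dots,Q_t$. It lies in $\mathbb B$ and depends only on $u_1,\dots,u_{t-1}$. We will use the identity $\sum_{l=s}^{t-1}r_l=(r_s-r_t)/\mu$.

Define $d_0:=0$ and $d_t(x):=r_t-u_t\cdot x$. The *links* are

$$z_t:=d_{t-1}-d_t+\mu^2\sum_{l<t}d_l\qquad(1\le t\le N).$$

Since $\mu^2\sqrt N\le\mu$, each link is 3-Lipschitz. For $s<t$,

$$z_t(a_s)=\mu r_{t-1}+\mu(r_s-r_t)\ge\mu r_s.\tag{8}$$

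Let $\zeta:=\min\{\epsilon,\mu r_N/24\}$. Fix a finite $\zeta$-net $V$ of the unit sphere, and let

$$m_t(x):=\max\Big\{0,\ \max_{v\in V}\big(v\cdot x-h_{M_t}(v)\big)\Big\}.$$

Rounding the best separating direction to $V$ shows that $m_t\ge(1-\zeta)\,\mathrm{dist}(\cdot,M_t)-2\zeta$. Hence

$$\mathrm{dist}(x,M_t)\le2m_t(x)+4\zeta.\tag{9}$$

The input functions are

$$f_i:=\max\big\{m_{N+1},\ \ -z_t/6\ \text{ for all }t\text{ with }o_t=i\big\}.$$

A call returns the first affine piece that attains the maximum. The order of the pieces is zero, then the members of $V$ in a fixed order, then the links.

Each $f_i$ is a maximum of finitely many affine functions, one of which is zero. It is therefore the error of an example whose solutions have the negatives of these functions as their costs. All the $f_i$ vanish at $a_{N+1}$, so a solution exists.

**What a Call Reveals.** Fix $t\le N$, and let a prime denote projection orthogonal to $u_1,\dots,u_{t-1}$. Given $x$, let $y$ be the nearest point of $M_t$. Let $v$ be the first member of $V$ that maximizes $v\cdot x-h_{M_t}(v)$. Call $x$ *generic at stage* $t$ if

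$$|u_l\cdot v|\le\tfrac\mu4|v'|\quad\text{and}\quad|u_l\cdot y|\le\tfrac\mu4|y'|\qquad\text{for all }t\le l\le N.$$

**Lemma 7 (Later Links Are Concealed).** *Let $x$ be generic at stage $t\le N$. Then:*

*(a) $m_{N+1}(x)=m_t(x)$, with the same first maximizing piece;*

*(b) $-z_l(x)/6\le m_t(x)$ for all $l>t$;*

*(c) $F(x)>\epsilon$.*

*Proof.* (a) For $l>t$,

$$h_{Q_l}(v)-h_{Q_t}(v)\le\sum_{j=t}^{l-1}r_j\,u_j\cdot v-\frac{r_t-r_l}4\,|v'|\le0 .$$

So replacing $M_t$ by $M_{N+1}$ leaves the piece for $v$ unchanged. It can only lower the other pieces.

(b) Write $y=\sum_{s\le t}\lambda_sa_s+e$, where the $\lambda_s$ are convex weights and $|e|\le\bar r/4$ for $\bar r:=\sum_s\lambda_sr_s$. Then $y'=e'$. By (8) and genericity,

$$z_l(y)\;\ge\;\mu\bar r-2\cdot\frac\mu4\cdot\frac{\bar r}4-\mu^2\sqrt N\cdot\frac{\bar r}4\;\ge\;\frac{\mu r_N}2 .$$

With (9), this gives $-z_l(x)/6\le-\mu r_N/12+m_t(x)+2\zeta\le m_t(x)$.

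(c) Suppose $F(x)\le\epsilon$. By (a) and (9) we have $|x-y|\le6\epsilon$, and so $z_l(y)\ge-24\epsilon$ for all $l$. That is, at $y$,

$$d_l\le d_{l-1}+\mu^2\sum_{j<l}d_j+24\epsilon .$$

By induction, $d_l(y)\le(24\epsilon/\mu)(1+2\mu)^l$. Hence

$$\sum_{l\le t}d_l(y)\le24\,\epsilon\,\mu^{-3}e^{2\mu N}.\tag{10}$$

Now take $s\le t$ and put $n:=t-s+1\le\mu^{-2}$. On $Q_s$ we have $d_l=0$ for $l<s$. Also

$$\sum_{l=s}^tr_l\ge\tfrac12r_s\min\{n,1/\mu\}\ge\tfrac12r_s\sqrt n .$$

Therefore, on $Q_s$,

$$\sum_{l\le t}d_l\;\ge\;\sum_{l=s}^tr_l-\frac{r_s}4\sqrt n\;\ge\;\frac{r_N}4\;\ge\;\frac\mu8\,e^{-2\mu N}.$$

The left side is affine, so this bound holds on all of $M_t$, and in particular at $y$. Comparing with (10) gives

$$\epsilon\ge\frac{\mu^4e^{-4\mu N}}{192}>p^{-2}\sqrt\epsilon ,$$

which contradicts $\epsilon\le p^{-4}$. □

**Counting Calls.** Consider an algorithm that makes at most $kN/20$ calls, and fix its random bits. We run it against a simulated oracle that proceeds in stages $1,\dots,N$. In stage $t$, a call to example $i$ is answered according to

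$$\max\big\{m_t,\ \ -z_s/6\ \text{ for all }s\le t\text{ with }o_s=i\big\}.$$

The stage ends after the first call in it to $o_t$. The simulation stops if stage $N$ ends.

Given the owners, every point called in stage $t$ is determined by $u_1,\dots,u_{t-1}$. The same is true of the output, if it is produced in stage $t$. Given these vectors, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. So each inequality in the definition of a generic point fails with probability at most $2e^{-p\mu^2/64}\le2(kp)^{-6}$.

There are at most $2(kp)^3$ such inequalities. Thus with probability at least $9/10$, all the points are generic at their stages. By parts (a) and (b) of Lemma 7, the simulated answers are then the true ones. By part (c), the algorithm then fails unless stage $N$ ends.

The owner $o_t$ is independent of all the answers given before it is called in stage $t$. Hence stage $t$ ends within $k/10$ calls with probability at most $1/10$. To finish all the stages with $kN/20$ calls, at least $N/2$ of them must end this quickly. By Markov's inequality, this has probability at most $1/5$.

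The algorithm therefore succeeds with probability at most $3/10$ on this random input. Averaging over its random bits proves Theorem 2.

## 7 Application to Global Alignment

Consider global alignment of two strings of length at most $n$, with substitution costs and affine gap penalties. The features of an alignment are its substitution counts, its number of gaps, and their total length. They form a vector of norm $O(n)$, and an optimal alignment for given parameters can be computed in $O(n^2)$ time.

As in [12], an example is $\alpha$-*optimal* if its cost is at most $1+\alpha$ times the optimum. Let $X\subseteq[0,1]^p$ be an explicitly given nonempty polytope of permitted parameters. For instance, $X$ may require identities to be cheaper than substitutions.

**Corollary 1 (Inverse Near-Optimal Alignment).** *Given $k$ example alignments, $0\le\alpha\le1$ and $0<\xi\le1$, a randomized algorithm does one of the following with probability at least $9/10$:*

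- *it finds $x\in X$ under which every example costs at most $(1+\alpha)$ times its optimum, plus $\xi$; or*
- *it correctly reports that no $x\in X$ makes all the examples $\alpha$-optimal.*

*It computes $\tilde O\big(k\sqrt p\,\log(np/\xi)\big)+\mathrm{poly}\big(p,\log(n/\xi)\big)$ optimal alignments.*

*Proof.* For a sufficiently large constant $C$, the functions

$$f_i(x):=\frac{\mathrm{cost}_{\sqrt p\,x}(\mathcal A_i)-(1+\alpha)\min_{\mathcal B}\mathrm{cost}_{\sqrt p\,x}(\mathcal B)}{Cn\sqrt p}$$

are convex and 1-Lipschitz, and one optimal alignment answers a call. Add the distance to $X/\sqrt p$ as one more function. Apply Theorem 1 with $\epsilon:=\xi/(2Cn\sqrt p)$, and project the output onto $X/\sqrt p$. The projection raises each $f_i$ by at most $\epsilon$. Multiplying the projected point by $\sqrt p$ gives the required parameters. □

## 8 Conclusion

For approximate inverse optimization with a black-box solver, high accuracy and many examples, the number of times each example must be solved is $\min\{p,\sqrt p\log(1/\epsilon)\}$, up to factors polylogarithmic in $kp$. The upper bound comes from testing blends of extreme solutions on all the examples.

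The results have two limits. The additive polynomial in Theorem 1 is large, and we have not implemented the algorithm, so we claim no speedup at the 212 parameters of protein alignment. Also, the instances in Theorem 2 are abstract, so the theorem does not constrain algorithms that exploit the alignment recurrence.

Several questions remain. How small can the additive term be made? Can a deterministic algorithm use fewer than order $p$ passes? Does the square root extend from the largest error to the average error over the examples?
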